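\documentclass{llncs}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage[nameinlink]{cleveref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cn}[1]{\left\|#1\right\|_{\mathrm{c}}}
\newcommand{\head}[1]{\par\vspace{2mm}\noindent\textsc{#1}}

\title{Operator load bounds for hashing and applications to key derivation against quantum side information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Dodis, Pietrzak and Wichs showed that a classical source with $k$ bits of min-entropy yields a $k$-bit key for any unpredictability application, at a logarithmic cost in security. We prove that this remains true when the attacker holds quantum side information of any finite dimension, and that multiplying by a random binary matrix is enough. Suppose that the public seed is independent of the source and the side information, and that the application is $\delta$-secure against attackers with quantum advice. Then the derived $k$-bit key gives security $(1+o(1))\,\delta\log(1/\delta)/\log\log(1/\delta)$ as $\delta\to0$. For $\delta\geqslant2^{-k}$ and sources of length at least $3k$, no hash family has a better leading constant.

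We also obtain quantum-proof min-entropy condensers with error $\epsilon$ and no entropy loss. For a suitable $q=(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$, every $q$-wise independent family has entropy gap $\log q+1$. For $n$-bit sources and $\epsilon\geqslant 2^{-k}$, an explicit family has gap $O(\log\log(1/\epsilon))$ and seed length $O(n+\log(1/\epsilon)\log\log(1/\epsilon))$. The proofs use an entropy contraction inequality for random subspaces, and an expansion in Stirling numbers which replaces factorial moments when the loads of the bins do not commute.
\end{abstract}

\keywords{key derivation, min-entropy condensers, quantum side information, balls and bins, linear hashing}

\section{Introduction}

\subsection{Hashing and key derivation}

A key derivation function turns a secret $X$ with $k$ bits of min-entropy into an $m$-bit key $h(X)$, where $h$ is drawn publicly from a hash family. The standard method makes the key $\epsilon$-close to uniform. This costs $k-m\geqslant 2\log(1/\epsilon)-O(1)$ bits of entropy \cite{RT00}, or about $160$ bits for $\epsilon=2^{-80}$.

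Message authentication codes, signatures and other \emph{unpredictability applications} need less. With a uniform key the attacker wins with some tiny probability $\delta$, and the derived key only has to keep this probability small.

\subsection{Saving entropy by independent hashing}

A $(k,\ell,\epsilon)$-condenser produces a key that is $\epsilon$-close to having min-entropy $m-\ell$. We call $\ell$ the gap and $k-m$ the entropy loss. Such a key turns security $\delta$ into $2^{\ell}\delta+\epsilon$, which is why the following result is useful.

\begin{theorem}[Classical condensers, \cite{DPW14}]\label{thm:dpw}
For classical sources and a suitable $q=O(\log(1/\epsilon))$, every $q$-wise independent family with $m=k$ is a $(k,\ell,\epsilon)$-condenser with $\ell=\log\log(1/\epsilon)+O(1)$.
\end{theorem}

The same paper shortens the seed to $O(n\log k)$ bits for $n$-bit sources, using the gradually increasing independence of Celis, Reingold, Segev and Wieder \cite{CRSW13}. Sk\'orski \cite{Sko15} asked how much independence is needed, and derived lower bounds from the expression of load moments in Stirling numbers.

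These arguments count balls in bins. They handle classical side information by fixing its value, which is not possible for a quantum register $E$. The difficulty is real: some extractors \cite{GKKRW08} and condensers \cite{BFS17} fail against quantum side information. The quantum leftover hash lemma \cite{Ren05,TSSR11}, its recent sharp forms \cite{RT26,RC26} and short-seed quantum-proof extractors \cite{DPVR12,CW26} do apply. However, they bound the distance from uniform, so they pay the full $2\log(1/\epsilon)$ bits. This leads to our question.
\begin{quote}
\textbf{Q}: Can a $k$-bit key for unpredictability applications be derived from $k$ bits of min-entropy relative to a quantum attacker? How much independence, and how long a seed, does it take?
\end{quote}
Throughout, $E$ has finite but arbitrary dimension, and $h$ is independent of $(X,E)$. A \emph{$k$-source} is a state with $H_{\min}(X|E)\geqslant k$. A family is a \emph{$(k,\delta,\delta')$-KDF} if, on every $k$-source, it gives security $\delta'$ to every application that is $\delta$-secure for each fixed seed and each advice state on $E$. Formal definitions are in \Cref{sec:prelim}.

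\subsection{Our contribution}

\textsc{Summary.} The answer to the first question is yes. One pairwise independent family, the random binary affine maps, already gives asymptotically optimal security. We also prove quantum counterparts of \Cref{thm:dpw} and, with a constant factor lost in the gap, of its short-seed version. To our knowledge these are the first key derivation results with doubly logarithmic loss against quantum side information. No bound depends on the dimension of $E$.

\head{Entropy contraction for random subspaces.} Fix a positive definite state $\sigma$. A \emph{$\sigma$-ensemble} is a family $\omega=(\omega_x)_{x\in\F_2^n}$ of positive semidefinite operators whose average is $\sigma$. Its divergence is
\[
\cD(\omega)=2^{-n}\sum_x\tr\omega_x(\ln\omega_x-\ln\sigma).
\]
Our first tool says that each random kernel vector halves the divergence.

\begin{lemma}[Entropy contraction]\label{lem:contraction}
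Let $h:\F_2^n\to\F_2^m$ be a uniformly random linear surjection. For each $h$, let $\omega^h$ be a $\sigma$-ensemble such that $\omega^h_x$ depends on $x$ only through $h(x)$. Then
\[
\cD\Big(\E_h\omega^h\Big)\leqslant 2^{m-n}\,\E_h\cD(\omega^h).
\]
\end{lemma}

\head{Optimal key derivation by linear hashing.} Applying the lemma to the attacker's strategy, rather than to the source, gives our main result.

\begin{theorem}[Linear hashing against quantum side information]\label{thm:linear}
Let $0<\delta<1$, and let $T>1$ be the solution of
\begin{align}\label{eq:T}
T\ln T-T+1=2^{m-k}\ln(1+1/\delta).
\end{align}
Multiplication by a uniformly random $m\times n$ matrix over $\F_2$ is a $(k,\delta,T\delta)$-KDF. In particular, $T\leqslant\mathrm{e}$ when $k-m\geqslant\log\ln(1+1/\delta)$, and for $k=m$
\[
T=(1+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}\qquad\text{as }\delta\to0.
\]
\end{theorem}

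Adding a random vector to the output makes the family pairwise independent and does not affect security. The left side of \eqref{eq:T} is the Poisson rate function, so this is the bound one would expect of a fully random function and a classical attacker. The usual balls and bins obstruction shows that its leading term is optimal.

\begin{proposition}[A matching lower bound]\label{prop:lower}
Let $k=m$, $n\geqslant3m$ and $\delta\geqslant2^{-m}$. Every $(k,\delta,\delta')$-KDF from $n$ to $m$ bits satisfies
\[
\delta'\geqslant(1-o(1))\,\delta\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\qquad\text{as }\delta\to0,
\]
uniformly in $n$, $m$ and the family. This holds even for classical side information.
\end{proposition}

For a numerical example take $\delta=2^{-80}$. \Cref{thm:linear} gives security $25\delta$ with no entropy loss, and $\mathrm{e}\delta$ with a loss of $6$ bits. The leftover hash bound $\delta+\frac12 2^{(m-k)/2}$ needs a loss of $157$ bits to reach $\mathrm{e}\delta$. Taking instead $\delta=2^{-k}$, we find that an attacker holding $E$ and the matrix guesses the $k$-bit key with probability at most $(1+o(1))2^{-k}k/\log k$.

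\begin{remark}[The classical case]
For flat sources without side information, the last statement is the expected maximum load of linear hashing. After the work of Alon et al.\ \cite{ADMPT99}, its order was determined by Jaber, Kumar and Zuckerman \cite{JKZ25}, and its leading constant by Bshouty \cite{Bsh26}; see \cite{DD22,Lun26} for two-sided bounds. These are the closest predecessors of \Cref{thm:linear}, and the idea of exposing the kernel one vector at a time comes from \cite{ADMPT99,JKZ25}. The exponential potential of \cite{JKZ25} relies on $\mathrm{e}^{a+b}=\mathrm{e}^a\mathrm{e}^b$, which fails for operators. In \Cref{lem:contraction} strong subadditivity takes its place.
\end{remark}

\Cref{thm:linear} does not extend to all pairwise independent families, some of which have maximum load $2^{k/2}$ \cite{ADMPT99}. Nor does it come from a condenser property. A random $k\times k$ matrix has corank $j\leqslant k$ with probability $\Omega(2^{-j^2})$, so on subspace sources linear hashing has gap $\Omega(\sqrt{\log(1/\epsilon)})$ for small $\epsilon\geqslant 2^{-k}$. For condensers we use a second tool.

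\head{Tails of operator loads.} With quantum side information, each ball carries an operator weight and the load of a bin is the sum of its weights. We write $B_+$ for the positive part of a Hermitian operator $B$.

\begin{lemma}[Operator loads under $q$-wise independence]\label{lem:load}
Let $0\leqslant A_x\leqslant I$ be finitely many operators with $\sum_xA_x\leqslant N\cdot I$. Let $2\leqslant q\leqslant N$ be even, and let $\xi_x$ be $q$-wise independent boolean variables with mean $1/N$. Then $L=\sum_x\xi_xA_x$ satisfies
\[
\E\,(L-qI)_+\leqslant\frac{2q^2}{2^{q/2}(q/2)!}\cdot I.
\]
\end{lemma}

Scalar bounds of this kind come from factorial moments \cite{SSS95}. Matrix Chernoff bounds \cite{Tro12} carry a factor of the dimension, and noncommutative Rosenthal inequalities \cite{JZ13} control ordinary moments. We recover the factorial decay by expanding in words and stopping each word at its $(q/2)$-th distinct letter.

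\head{Quantum-proof condensers.} The lemma yields the quantum form of \Cref{thm:dpw}.

\begin{theorem}[Condensers from $q$-wise independence]\label{thm:qwise}
For even $q\geqslant2$, every $q$-wise independent family from $n$ to $m$ bits is a quantum-proof $(k,\ell,\epsilon)$-condenser with
\[
k=m,\qquad\ell=\log q+1,\qquad\epsilon=\frac{4q^2}{2^{q/2}(q/2)!}.
\]
\end{theorem}

Thus error $\epsilon$ is reached with $q=(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ and
\[
\ell=\log\log(1/\epsilon)-\log\log\log(1/\epsilon)+2+o(1).
\]
By \Cref{prop:lower} with $\delta=\epsilon$, this gap is within $2+o(1)$ bits of optimal when $n\geqslant3m$ and $\epsilon\geqslant2^{-m}$. For example, $q=46$ gives $\ell<6.6$ and $\epsilon<2^{-84}$.

\begin{remark}[Gap versus independence]
The lower bound in \cite[Theorem~2]{Sko15} concerns a gap that is a constant number of bits below ours, and is consistent with \Cref{thm:qwise}. The abstract of \cite{Sko15} states more, namely that gap $\log\log(1/\epsilon)-3$ requires $q=(1-o(1))\log(1/\epsilon)$. \Cref{thm:qwise} shows that this stronger statement does not hold. For classical sources this can already be seen from \cite{SSS95}.
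\end{remark}

\head{Short seeds.} The two families above use $nm$ and about $nq$ random bits. Our last result has a nearly linear seed.

\begin{theorem}[Condensers with short seeds]\label{thm:short}
There is a constant $\Delta_0$ such that the following holds for all integers $n\geqslant k\geqslant\Delta\geqslant\Delta_0$. Put $a=\lceil10\log\Delta\rceil$. There is an explicit quantum-proof $(k,2,2^{-\Delta})$-condenser from $n$ to $k-a$ bits, with seed length $O(n+\Delta\log\Delta)$ and evaluation time $n(\log n)^{O(1)}$. Appending $a$ zeros gives a quantum-proof $(k,a+2,2^{-\Delta})$-condenser with no entropy loss.
\end{theorem}

As in \cite{CRSW13,DPW14}, we split the bins repeatedly, with shorter outputs and higher independence at each level. Those constructions use almost independent functions, and sum the errors over all tuples of balls in a bin. Here a bin of small total weight can contain a huge number of nearly orthogonal balls, so that sum is too large. We use exact independence instead, and pay for it by shortening the names of the balls at each level. The main step is to bound the total weight of the balls whose names collide.

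\section{Preliminaries}\label{sec:prelim}

\textsc{Notation.} We write $\log$ for the binary logarithm and $\|\cdot\|$ for the operator norm. Hermitian operators are compared in the positive semidefinite order, and a scalar $t$ also stands for $tI$. We use the standard fact that
\begin{align}\label{eq:plus}
B\leqslant C+R\ \text{ and }\ R\geqslant0\quad\Longrightarrow\quad\tr(B-C)_+\leqslant\tr R.
\end{align}
For a random operator $V$ put $\cn{V}=\|\E V^\dagger V\|^{1/2}$. This is the supremum of $(\E\|V\psi\|^2)^{1/2}$ over unit vectors $\psi$. Hence it is a norm, and $\cn{FV}\leqslant c\cn{V}$ for every random operator $F$ that always satisfies $\|F\|\leqslant c$.

\head{Entropy.} The von Neumann entropy $H$ is measured in nats. We use the following textbook facts \cite{Car10}: strong subadditivity $H(XX'|E)\leqslant H(X|E)+H(X'|E)$; convexity of $B\mapsto\tr B\ln B$; operator monotonicity of $\ln$; the Gibbs inequality $\tr\Omega G+H(\Omega)\leqslant\ln\tr\mathrm{e}^G$ for states $\Omega$ and Hermitian $G$; and the Golden--Thompson inequality $\tr\mathrm{e}^{G+G'}\leqslant\tr\mathrm{e}^G\mathrm{e}^{G'}$.

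\head{Hash Families.} A random function is $q$-wise independent if its values at any $q$ or fewer distinct points are independent and uniform. Truncated polynomials of degree less than $q$ over a binary field give such a function from $n$ to $m$ bits, with a seed of $O(q\max(n,m))$ bits.

\head{Words and Stirling Numbers.} The \emph{pattern} of a word $x_1\cdots x_j$ is the partition of $\{1,\ldots,j\}$ that groups the positions of equal letters. The number of patterns with $b$ blocks is the Stirling number $S(j,b)$. For $t>p-1$ its generating function gives
\begin{align}\label{eq:stirling}
\sum_{j\geqslant1}S(j-1,p-1)\,t^{-j}=\frac{1}{t(t-1)\cdots(t-p+1)}.
\end{align}

\head{Sources, Tests and Condensers.} A source is a family $\rho=(\rho_x)_{x\in\{0,1\}^n}$ of positive semidefinite operators on $E$ such that $\rho_E=\sum_x\rho_x$ has trace one. It is a $k$-source if $\rho_x\leqslant2^{-k}\sigma$ for some state $\sigma$ and all $x$ \cite{Ren05}. For a function $h$ we put $\rho^h_y=\sum_{x:h(x)=y}\rho_x$.

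Fix an application, an attacker and a seed. If the key is $y$ and the attacker receives the state $\omega$ on $E$, it wins with probability $\tr W_y\omega$ for some operator $0\leqslant W_y\leqslant I$. Security $\delta$ under a uniform key, for every advice state, means that
\[
2^{-m}\sum_yW_y\leqslant\delta I.
\]
We call such a family $W=(W_y)$ a \emph{$\delta$-test}. For computational applications the assumption is therefore security against non-uniform attackers with quantum advice.

\begin{definition}[Key derivation functions]
A random function $h$ from $n$ to $m$ bits is a $(k,\delta,\delta')$-KDF if every $k$-source satisfies
\[
\val_\delta(\rho):=\E_h\ \max_{\delta\text{-tests }W}\ \sum_y\tr W_y\rho^h_y\leqslant\delta'.
\]
\end{definition}

\begin{definition}[Quantum-proof condensers]
A random function $h$ from $n$ to $m$ bits is a quantum-proof $(k,\ell,\epsilon)$-condenser if for every $k$-source there is a state $\sigma'$ with
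\[
\E_h\sum_y\tr\big(\rho^h_y-2^{\ell-m}\sigma'\big)_+\leqslant\epsilon.
\]
\end{definition}

For trivial $E$, the inner sum is the statistical distance from $h(X)$ to the nearest distribution of min-entropy $m-\ell$. In general $\tr W_y\rho_y^h\leqslant2^{\ell-m}\tr W_y\sigma'+\tr(\rho^h_y-2^{\ell-m}\sigma')_+$, so a quantum-proof condenser is a $(k,\delta,2^\ell\delta+\epsilon)$-KDF for every $\delta$.

\head{Spread Families.} A finite family $(\rho_x)$ of positive semidefinite operators is \emph{$(K,\tau)$-spread} if $\rho_x\leqslant\tau$ for all $x$ and $\sum_x\rho_x\leqslant K\tau$. Its \emph{weights} $A_x=\tau^{-1/2}\rho_x\tau^{-1/2}$, defined on the support of $\tau$, satisfy $0\leqslant A_x\leqslant I$ and $\sum_xA_x\leqslant K$. Every $k$-source is $(2^k,\tau_0)$-spread, where
\begin{align}\label{eq:tau}
\tau_0=2^{1-k}\sigma',\qquad\sigma'=(\sigma+\rho_E)/2.
\end{align}

\section{Proofs}

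\subsection{Proof of \Cref{lem:contraction}}

We start with a single kernel vector. Suppose that for each $v\in\F_2^n$ we have a $\sigma$-ensemble $\omega^v$ with $\omega^v_{x+v}=\omega^v_x$ for all $x$. Put $\bar\omega=\E_v\omega^v$ for uniform $v$. We claim that
\begin{align}\label{eq:half}
\cD(\bar\omega)\leqslant\tfrac12\E_v\cD(\omega^v).
\end{align}
To a $\sigma$-ensemble $\omega$ associate the state $2^{-n}\sum_x|x\rangle\langle x|\otimes\omega_x$. Its marginal on $E$ is $\sigma$, so it has $H(X|E)=n\ln2-\cD(\omega)$. Now consider
\[
\Omega_{XX'E}=2^{-2n}\sum_{x,v}|x\rangle\langle x|\otimes|x+v\rangle\langle x+v|\otimes\omega^v_x.
\]
The map $(x,v)\mapsto(x,x+v)$ is a bijection and $\Omega_E=\sigma$. Hence
\[
H(XX'|E)=2n\ln2-\E_v\cD(\omega^v).
\]
The marginal $\Omega_{XE}$ is the state associated with $\bar\omega$. So is $\Omega_{X'E}$, because $\omega^v_{x'+v}=\omega^v_{x'}$. Thus $H(X|E)=H(X'|E)=n\ln2-\cD(\bar\omega)$, and strong subadditivity gives \eqref{eq:half}.

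Let $r=n-m$. Sample independent uniform vectors $v_1,\ldots,v_r\in\F_2^n$, and then choose $h$ uniformly among the linear surjections that vanish on all of them. The law of $h$ is invariant under $\mathrm{GL}_n(\F_2)$, which acts transitively on surjections, so $h$ is uniform. Put
\[
\omega^{(j)}=\E\big[\omega^h\mid v_1,\ldots,v_j\big].
\]
This is a $\sigma$-ensemble, it is invariant under translation by $v_j$, and $\omega^{(j-1)}=\E_{v_j}\omega^{(j)}$. Applying \eqref{eq:half} for $j=1,\ldots,r$ and then the convexity of $\cD$, we get
\[
\cD(\omega^{(0)})\leqslant2^{-r}\E\cD(\omega^{(r)})\leqslant2^{-r}\E_h\cD(\omega^h).
\]
This is the claim.\qed

\subsection{Proof of \Cref{thm:linear}}

Assume first that $n\geqslant m$ and that $h$ is a uniform linear surjection. Let $\rho_x\leqslant2^{-k}\sigma$. After compressing all operators to the support of $\sigma$, we may assume that $\sigma$ is invertible. The operators $A_x=2^k\sigma^{-1/2}\rho_x\sigma^{-1/2}$ satisfy
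\[
0\leqslant A_x\leqslant I,\qquad\E_x\tr\sigma A_x=2^{k-n},
\]
where $x$ is uniform in $\F_2^n$.

For each $h$ choose an optimal $\delta$-test $W^h$, with average $\overline{W}^h\leqslant\delta I$. Define
\[
\omega^h_x=\delta^{-1}\sigma^{1/2}\Big(W^h_{h(x)}+\delta I-\overline{W}^h\Big)\sigma^{1/2},\qquad\bar\omega=\E_h\omega^h.
\]
All fibers of $h$ have the same size, so $\omega^h$ is a $\sigma$-ensemble. Also $\omega^h_x\leqslant(1+1/\delta)\sigma$, so monotonicity of the logarithm gives $\cD(\omega^h)\leqslant\Lambda:=\ln(1+1/\delta)$. By \Cref{lem:contraction},
\begin{align}\label{eq:D}
\cD(\bar\omega)\leqslant2^{m-n}\Lambda.
\end{align}
Since $\delta I-\overline{W}^h\geqslant0$, we also have
\begin{align}\label{eq:val}
\val_\delta(\rho)=\E_h\sum_x\tr\rho_xW^h_{h(x)}\leqslant\delta\,2^{n-k}\,\E_x\tr A_x\bar\omega_x.
\end{align}
Let $\theta>0$. Apply the Gibbs inequality to the state associated with $\bar\omega$ and to $G=\bigoplus_x(\ln(2^{-n}\sigma)+\theta A_x)$. Then use Golden--Thompson and $\mathrm{e}^{\theta A_x}\leqslant I+(\mathrm{e}^\theta-1)A_x$. This gives
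\begin{align*}
\theta\E_x\tr A_x\bar\omega_x-\cD(\bar\omega)
&\leqslant\ln\E_x\tr\mathrm{e}^{\ln\sigma+\theta A_x}\\
&\leqslant\ln\E_x\tr\sigma\mathrm{e}^{\theta A_x}\leqslant(\mathrm{e}^\theta-1)2^{k-n}.
\end{align*}
Together with \eqref{eq:D} and \eqref{eq:val}, we obtain
\[
\val_\delta(\rho)\leqslant\delta\cdot\frac{2^{m-k}\Lambda+\mathrm{e}^\theta-1}{\theta}.
\]
For $\theta=\ln T$ the fraction equals $T$, by \eqref{eq:T}.

To pass to uniform matrices, pad $x$ with zeros to length $n'$. The restriction to $\F_2^n$ of a uniform surjection on $\F_2^{n'}$ is within statistical distance $2^{m-n'}$ of a uniform matrix. The maximum over tests lies in $[0,1]$ and depends only on this restriction. Letting $n'\to\infty$ proves the bound.

Finally, $T\ln T-T+1$ increases for $T>1$, equals $1$ at $T=\mathrm{e}$, and is asymptotic to $T\ln T$. This gives the two special cases.\qed

\subsection{Proof of \Cref{prop:lower}}

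Put $N=2^m$ and $D=\delta N\geqslant1$. Let $E$ be a uniformly random list of $N$ distinct $n$-bit strings, and let $X$ be a uniform entry of the list. This is a $k$-source.

Given $h$ and the list, the test accepts the $\lfloor D\rfloor$ keys with the largest loads, and accepts the next one with probability $D-\lfloor D\rfloor$. This is a $\delta$-test. It wins with probability $\Phi/N$, where $\Phi$ is the corresponding weighted sum of the largest loads. Fix $0<\gamma<1$ and put
\[
t=\left\lfloor(1-\gamma)\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\right\rfloor.
\]
It suffices to show that $\Pr[\Phi\geqslant Dt]=1-o(1)$ uniformly over fixed $h$, and then let $\gamma\to0$.

Sampling the list with replacement changes probabilities by at most $N^2/2^n\leqslant\delta$, and makes the load vector multinomial. The function $\Phi$ is symmetric and convex, so the indicator of $\Phi\geqslant Dt$ is Schur-convex. By a theorem of Rinott \cite{Rin73}, the expectation of a Schur-convex function of a multinomial vector is smallest when all cells are equally likely. We may therefore assume that they are.

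Let $Z$ count the bins of load at least $t$. For small $\delta$,
\[
\E Z\geqslant N\binom Nt N^{-t}(1-1/N)^{N-t}\geqslant Nt^{-t}/\mathrm{e}\geqslant D\delta^{-\gamma}/\mathrm{e}\geqslant 2D.
\]
Bin loads are negatively associated \cite{DR98}, so $\mathrm{Var}\,Z\leqslant\E Z$. Chebyshev's inequality gives $\Pr[Z<D]\leqslant4/\E Z\leqslant4\mathrm{e}\delta^\gamma$. If $Z\geqslant D$, then $Z\geqslant\lceil D\rceil$ and $\Phi\geqslant Dt$.\qed

\subsection{Proofs of \Cref{lem:load} and \Cref{thm:qwise}}

We need two auxiliary lemmas. The first combines a row and column factorization with M\"obius inversion. Both devices are standard in noncommutative moment estimates \cite{Buc01,Pis00}.

\begin{lemma}[Sums over one pattern]\label{lem:pattern}
Let $0\leqslant A_x\leqslant I$ for $x\in\cX$, with $\sum_xA_x\leqslant K$. If the partition $\pi$ of $\{1,\ldots,j\}$ has $b$ blocks, then
\[
\Big\|\sum_{x_1\cdots x_j\text{ of pattern }\pi}A_{x_1}\cdots A_{x_j}\Big\|\leqslant K(K+1)\cdots(K+b-1).
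\]
In particular, the norm is at most $(2K)^b$ when $b\leqslant K$.
\end{lemma}

\begin{proof}
Let $\Sigma_\pi$ be the sum over all words that are constant on the blocks of $\pi$, so that different blocks may carry the same letter. We write $\Sigma_\pi$ as a product of $j$ factors, one per position.

A singleton block contributes the factor $\sum_xA_x$, of norm at most $K$. Every other block gets its own register $\mathbb{C}^{\cX}$. Its rightmost position creates the register by the factor $\sum_xA_x\otimes|x\rangle$, whose norm is $\|\sum_xA_x^2\|^{1/2}\leqslant\sqrt K$. Its leftmost position removes the register by the adjoint of this factor. Each position in between contributes the contraction $\sum_xA_x\otimes|x\rangle\langle x|$. Every factor acts as the identity on the other registers. Hence $\|\Sigma_\pi\|\leqslant K^b$.

By M\"obius inversion, the sum in the lemma equals $\sum_{\pi'}\mu(\pi,\pi')\Sigma_{\pi'}$, where $\pi'$ runs over the coarsenings of $\pi$. The sum of $|\mu(\pi,\pi')|$ over coarsenings with $i$ blocks is the number $c(b,i)$ of permutations of $b$ elements with $i$ cycles. Finally, $\sum_ic(b,i)K^i=K(K+1)\cdots(K+b-1)$.\qed
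\end{proof}

The second lemma is our substitute for factorial moments.

\begin{lemma}[Stopped expansion]\label{lem:stop}
Let $L=\sum_\alpha B_\alpha$ be a random positive semidefinite operator, where $\alpha$ runs over a finite alphabet and $\|B_\alpha\|\leqslant1$. For a word $w=\alpha_1\cdots\alpha_j$ put $B_w=B_{\alpha_j}\cdots B_{\alpha_1}$. Let $t>0$, and let $\cW$ be a fixed nonempty prefix-closed set of words with $o(t^j)$ words of length $j$. Let $V_j$ be the sum of $B_w$ over the words $w\notin\cW$ of length $j$ whose proper prefixes all lie in $\cW$. Then
\[
\big\|\E\,(L-t)_+\big\|^{1/2}\leqslant\sum_{j\geqslant1}t^{1/2-j}\cn{V_j}.
\]
\end{lemma}

\begin{proof}
Let $U_j$ be the sum of $B_w$ over the words of length $j$ in $\cW$. Then $U_0=I$ and $LU_{j-1}=U_j+V_j$. Put $F_j=\varphi_j(L)$, where $\varphi_j(u)=(u-t)^{1/2}u^{-j}$ for $u>t$ and $\varphi_j(u)=0$ otherwise. For $j\geqslant1$ we have $F_{j-1}=F_jL$ and $\|F_j\|\leqslant t^{1/2-j}$. Therefore
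\[
F_{j-1}U_{j-1}=F_jU_j+F_jV_j.
\]
The assumption on $\cW$ gives $\|F_jU_j\|\to0$ uniformly, so telescoping yields $F_0=\sum_{j\geqslant1}F_jV_j$. Now take $\cn{\cdot}$ of both sides and use $F_0^2=(L-t)_+$.\qed
\end{proof}

\begin{proof}[of \Cref{lem:load}]
Write $q=2p$, and let $\cX$ be the index set. Apply \Cref{lem:stop} with $B_x=\xi_xA_x$ and $t=q$, taking for $\cW$ the words with fewer than $p$ distinct letters. At most $|\cX|^p(p-1)^j$ of them have length $j$.

A word in $V_j$ has exactly $p-1$ distinct letters in its first $j-1$ positions, and ends with a new letter. Thus $V_j=\sum_\pi V_\pi$ for $S(j-1,p-1)$ patterns $\pi$ with $p$ blocks each, where $V_\pi$ is the sum over all words of pattern $\pi$.

Expand $V_\pi^\dagger V_\pi$ into words of length $2j$. Their patterns arise by identifying $i$ blocks of the first half with $i$ blocks of the second, which can be done in $\binom pi^2i!$ ways. Such a word has $b=2p-i\leqslant q$ distinct letters, so the product of its $\xi$'s has mean $N^{-b}$. By \Cref{lem:pattern}, each pattern contributes norm at most $N^{-b}(2N)^b\leqslant4^p$ to $\E V_\pi^\dagger V_\pi$. Hence
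\[
\cn{V_\pi}^2\leqslant4^p\sum_{i=0}^p\binom pi^2i!\leqslant4^pp!\sum_{i=0}^p\binom pi=8^pp!.
\]
By \Cref{lem:stop} and \eqref{eq:stirling},
\[
\big\|\E\,(L-q)_+\big\|\leqslant\frac{q\,8^pp!}{\big(q(q-1)\cdots(p+1)\big)^2}=\frac{q\,8^p}{\binom{2p}p^2p!}\leqslant\frac{2q^2}{2^pp!}.
\]
The last step uses $\binom{2p}p\geqslant4^p/(2\sqrt p)$.\qed
\end{proof}

\begin{proof}[of \Cref{thm:qwise}]
Let $N=2^k$, and take $\tau_0$ and $\sigma'$ from \eqref{eq:tau}. Note that $q\tau_0=2^{\ell-m}\sigma'$. If $q>N$, then $\rho^h_y\leqslant N\tau_0\leqslant q\tau_0$ and the error is zero.

Otherwise let $A_x$ be the weights of the source, and put $L_y=\sum_{x:h(x)=y}A_x$. Then
\[
\rho^h_y=\tau_0^{1/2}L_y\tau_0^{1/2}\leqslant q\tau_0+\tau_0^{1/2}(L_y-q)_+\tau_0^{1/2}.
\]
Apply \eqref{eq:plus} and \Cref{lem:load}, and sum over the $N$ values of $y$. Since $N\tr\tau_0=2$, the error is at most $4q^2/(2^{q/2}(q/2)!)$.\qed
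\end{proof}

\subsection{Proof of \Cref{thm:short}}

The construction alternates two operations. The first splits a bin into smaller bins of nearly equal weight.

\begin{lemma}[Splitting a bin]\label{lem:split}
Let $(\rho_x)$ be $(K,\tau)$-spread, let $2\leqslant q\leqslant K$ be even, and let $0<\eta\leqslant1$. Let $g$ be $q$-wise independent with $M\leqslant K$ possible values, and put $K'=K/M$. For each fixed $y$, the subfamily $(\rho_x)_{g(x)=y}$ is $(K',(1+\eta)\tau+D)$-spread for a random operator $D\geqslant0$ with
\[
\E\tr D\leqslant\left(\frac{2q^2}{\eta^2K'}\right)^{q/2}\tr\tau.
\]
\end{lemma}

\begin{proof}
Let $A_x$ be the weights, let $\xi_x$ indicate $g(x)=y$, and put $Z=\sum_x(\xi_x-1/M)A_x$. Expand $\E Z^q$ by patterns. The coefficient of a word depends only on its pattern, and vanishes if the pattern has a singleton block. Any other pattern has $b\leqslant q/2$ blocks and a coefficient of absolute value at most $M^{-b}$. There are at most $q^q$ patterns, so \Cref{lem:pattern} gives $\|\E Z^q\|\leqslant q^q(2K')^{q/2}$.

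For $u=\eta K'$ we have $Z\leqslant u+u(Z/u)^q$. Consequently
\[
\sum_x\xi_xA_x\leqslant K'+Z\leqslant K'\big(1+\eta+(Z/u)^q\big).
\]
Take $D=\tau^{1/2}(Z/u)^q\tau^{1/2}$.\qed
\end{proof}

The second operation gives the balls shorter names. Balls with the same new name are merged, which can increase the largest weight. Such increases would multiply from level to level. We avoid this by setting the excess aside and bounding its sum over all names.

\begin{lemma}[Shortening the names]\label{lem:merge}
Let $(\rho_x)_{x\in\cX}$ be $(K,\tau)$-spread for an integer $K$. Let $q=2p+6\leqslant K$ for an integer $p\geqslant1$, and let $0<\eta\leqslant1$. Let $f$ be $q$-wise independent with $K^4$ possible values. Then there are a $(K,(1+\eta)\tau)$-spread family $(\rho'_z)$ and operators $\gamma_z,R\geqslant0$, all depending on $f$, such that
\begin{gather*}
\sum_{x:f(x)=z}\rho_x\leqslant\rho'_z+\gamma_z,\qquad\sum_z\gamma_z\leqslant\frac{2q^4}{\eta}\,\tau+R,\\
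\E\tr R\leqslant\frac{2q^4}{\eta}\left(\frac2K\right)^p\tr\tau.
\end{gather*}
\end{lemma}

\begin{proof}
We restrict $E$ to the support of $\tau$ and first replace the weights $A_x$ by projections. Let $\iota$ be the inclusion of $E$ into $E\oplus(E\otimes\mathbb{C}^{\cX})$. Define isometries $J_x$ and projections $P_x$ by
\[
J_x\psi=A_x^{1/2}\psi\oplus\big((I-A_x)^{1/2}\psi\otimes|x\rangle\big),\qquad P_x=J_xJ_x^\dagger.
\]
Then $\iota^\dagger P_x\iota=A_x$. The norm of $\sum_xP_x$ equals the norm of the block matrix
\[
\big(J_x^\dagger J_{x'}\big)_{x,x'}=\big(A_x^{1/2}A_{x'}^{1/2}\big)_{x,x'}+\mathrm{diag}(I-A_x).
\]
The first term has norm $\|\sum_xA_x\|$, so $\sum_xP_x\leqslant K+1$. The map $\Psi(B)=\tau^{1/2}\iota^\dagger B\iota\,\tau^{1/2}$ is linear and order preserving, with $\Psi(I)=\tau$ and $\Psi(P_x)=\rho_x$.

Put $Q_z=\sum_{x:f(x)=z}P_x$ and define
\[
\rho'_z=\Psi\big(\min(Q_z,1+\eta)\big),\qquad\gamma_z=\eta^{-1}\Psi\big((Q_z^2-Q_z)^2\big),
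\]
where the minimum is applied to the eigenvalues. We have $\rho'_z\leqslant(1+\eta)\tau$ and $\sum_z\rho'_z\leqslant\sum_x\rho_x\leqslant K\tau$, so the new family is spread as claimed. Every $u\geqslant0$ satisfies $u\leqslant\min(u,1+\eta)+(u^2-u)^2/\eta$, which gives the first inequality.

It remains to control $L=\sum_z(Q_z^2-Q_z)^2$. Since $P_x^2=P_x$, the operator $Q_z^2-Q_z$ is the sum of $P_xP_{x'}$ over ordered pairs of distinct elements of $f^{-1}(z)$. Therefore $L=\sum_\alpha B_\alpha$, where $\alpha=(x_1,x_2,x_3,x_4)$ runs over the quadruples with $x_1\neq x_2$ and $x_3\neq x_4$, and
\[
B_\alpha=\mathbf{1}[f(x_1)=f(x_2)=f(x_3)=f(x_4)]\,P_{x_1}P_{x_2}P_{x_3}P_{x_4}.
\]
Apply \Cref{lem:stop} with these quadruples as letters and $t=2q^4$. Let $\cW$ consist of the words that involve fewer than $p$ elements of $\cX$. At most $|\cX|^pp^{4j}$ of them have length $j$.

A word in $V_j$ involves between $p$ and $p+3$ elements of $\cX$. So $V_j^\dagger V_j$ is a sum over sequences of $8j$ elements, of which $b$ are distinct for some $p\leqslant b\leqslant q$. Whether a sequence occurs in this sum depends only on its pattern, and at most $q^{8j}$ patterns occur.

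Fix one of these patterns, and join two of its $b$ elements if they appear in a common quadruple. Every connected component has at least two elements, so the number $c$ of components is at most $b/2$. The product of the indicators equals one exactly when $f$ is constant on each component. By $q$-wise independence this has probability $K^{-4(b-c)}\leqslant K^{-2b}$, which depends only on the pattern. By \Cref{lem:pattern} with $K+1$ in place of $K$, the contribution of the pattern to $\E V_j^\dagger V_j$ has norm at most
\[
K^{-2b}(K+1)\cdots(K+b)\leqslant(2/K)^b\leqslant(2/K)^p.
\]
Thus $\cn{V_j}\leqslant q^{4j}(2/K)^{p/2}$. Since $\sum_{j\geqslant1}(q^4/t)^j=1$, \Cref{lem:stop} gives $\|\E(L-t)_+\|\leqslant t(2/K)^p$. Take $R=\eta^{-1}\Psi((L-t)_+)$.\qed
\end{proof}

\begin{proof}[of \Cref{thm:short}]
All estimates below hold for sufficiently large $\Delta$.

\emph{Construction.} Let $d$ be the largest integer with $2^da\leqslant\Delta$. For $0\leqslant i\leqslant d$ put
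\[
a_i=2^{d-i}a,\qquad K_i=2^{a_i},\qquad q_i=2\lceil10\Delta/a_i\rceil.
\]
Also put $a_{-1}=k$ and $K_{-1}=2^k$. Choose independent functions $g_0,\ldots,g_d$ and $f_0,\ldots,f_{d-1}$, where $g_i$ and $f_i$ are $q_i$-wise independent, $g_i$ outputs $a_{i-1}-a_i$ bits, and $f_i$ outputs $4a_i$ bits. On input $x$ compute
\[
z_0=x,\qquad z_{i+1}=f_i(z_i),\qquad h(x)=\big(g_0(z_0),\ldots,g_d(z_d)\big).
\]
The output has $m=k-a$ bits.

\emph{Cost.} Since $a_0>\Delta/2$, we have $q_0\leqslant40$, so level $0$ needs $O(n)$ seed bits. At level $i\geqslant1$ the inputs have $8a_i$ bits, and the seed has $O(q_ia_i)=O(\Delta)$ bits. There are $d\leqslant\log\Delta$ such levels. With fast arithmetic in the explicit fields $\F_2[u]/(u^{2\cdot3^j}+u^{3^j}+1)$, each level takes time quasi-linear in its seed length.

\emph{One bin.} Put $\eta=1/\Delta$ and $\beta=2^{-3\Delta}$. We have $q_i\leqslant\Delta$ and $K_i\geqslant\Delta^{10}$, and $p_i=q_i/2-3$ is at least $7\Delta/a_i$. Hence
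\begin{align}\label{eq:errors}
\left(\frac{2q_i^2}{\eta^2K_i}\right)^{q_i/2}\leqslant K_i^{-q_i/4}\leqslant\beta,\qquad
\frac{2q_i^4}{\eta}\left(\frac2{K_i}\right)^{p_i}\leqslant2\Delta^5\,2^{-7\Delta/2}\leqslant\beta.
\end{align}
Fix an output $y=(y_0,\ldots,y_d)$. At level $i$ we hold a $(K_{i-1},\tau_i)$-spread family indexed by the possible values of $z_i$. The family and $\tau_i$ depend only on the functions of earlier levels. At level $0$ it is the source, with $\tau_0$ from \eqref{eq:tau}. Let $\mathbb{E}'$ denote expectation over the function currently being chosen, with all earlier ones fixed.

First keep only the indices with $g_i(z_i)=y_i$. By \Cref{lem:split} and \eqref{eq:errors}, the remaining family is $(K_i,\tau_i')$-spread, where
\[
\tau_i'=(1+\eta)\tau_i+D_i,\qquad D_i\geqslant0,\qquad\mathbb{E}'\tr D_i\leqslant\beta\tr\tau_i.
\]
If $i<d$, apply \Cref{lem:merge} to this family and $f_i$. We obtain the family of level $i+1$, which is $(K_i,\tau_{i+1})$-spread for $\tau_{i+1}=(1+\eta)\tau_i'$. The sum $C_i$ of the operators $\gamma_z$ that are set aside satisfies
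\[
C_i\leqslant2\Delta^5\tau_i'+R_i,\qquad R_i\geqslant0,\qquad\mathbb{E}'\tr R_i\leqslant\beta\tr\tau_i'.
\]
Whatever the later functions are, the operators set aside at level $i$ contribute at most $C_i$ to the bin $y$. The last family contributes at most $K_d\tau_d'$. Since $\tau_i'\leqslant\tau_d'$ and $2d\Delta^5\leqslant K_d/3$,
\begin{align}\label{eq:bin}
\rho^h_y\leqslant K_d\tau_d'+\sum_{i<d}C_i\leqslant\tfrac43K_d\tau_d'+\sum_{i<d}R_i.
\end{align}

\emph{Total error.} Put $\kappa=(1+\eta)^{2d+1}\leqslant3/2$. The recursion gives $\tau_d'=\kappa\tau_0+D$ with $D\geqslant0$, and $\E\tr\tau_d'\leqslant\kappa(1+\beta)^{d+1}\tr\tau_0$. It follows that
\[
\E\tr D\leqslant3(d+1)\beta\tr\tau_0,\qquad\E\tr R_i\leqslant2\beta\tr\tau_0.
\]
By \eqref{eq:bin} and \eqref{eq:plus},
\[
\E\tr\big(\rho^h_y-2K_d\tau_0\big)_+\leqslant6(d+1)\beta K_d\tr\tau_0.
\]
Now $2K_d\tau_0=2^{2-m}\sigma'$ and $2^mK_d\tr\tau_0=2$. Summing over $y$, we get gap $2$ and error at most $12(d+1)\beta\leqslant2^{-\Delta}$. The statement about appending zeros follows from $2^{2-m}=2^{(a+2)-k}$.\qed
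\end{proof}

\section{Conclusions}

For unpredictability applications with no entropy loss, quantum side information does not change the leading term of the best achievable security, in the range covered by \Cref{prop:lower}. A random binary matrix attains that term. Two questions remain open. The gap in the lossless form of \Cref{thm:short} is a constant factor larger than in \Cref{thm:qwise}, and we do not know how to remove this factor while keeping the seed short. We also do not know whether an explicit family can reach a doubly logarithmic gap, with no entropy loss and error $2^{-k}$, using only $O(n)$ seed bits. This appears to be open even without side information, where it is essentially the load balancing problem of \cite{CRSW13}.

\end{document}
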